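# Polylogarithmic-Time Computation of Stationary Distributions for Diffusive Piecewise Homogeneous Markov Chains in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives conditions under which the “center” of a very large state space can be handled by linear algebra with polylogarithmically many unknowns. We study Markov chains on $\mathbb Z_+^d$, with $d$ fixed, whose bounded jumps have a constant law between a fixed number of rational hyperplanes. If the stationary chain moves diffusively and meets quantitative recurrence, tail and noise conditions, then one small least squares problem approximates its whole stationary distribution.

For a fixed Markovian MaxWeight network whose arrival rates are bounded below and lie a distance $\delta$ inside the capacity region, total variation error $\varepsilon$ then costs time polynomial in $\log(1/(\varepsilon\delta))$ and the input length. The same holds for a fixed Markovian priority network in balanced heavy traffic, under a completely-S condition and two fluid conditions. Without diffusivity, the general problem is PSPACE-hard.

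## 1 INTRODUCTION

The subject of this paper is the cost of computing the stationary distribution of a multidimensional queueing model that is close to instability. (Zheng, Infanger, and Glynn 2022) proposed COSIMLA, which solves linear equations on a finite center and simulates the excursions that leave it. For a chain with random walk structure on $\mathbb Z_+^d$ and a center of diameter $m$, they put the cost of the linear algebra at order $m^{2d}$ or more. Within distance $\delta$ of instability, a center holding most of the mass typically has diameter of order $1/\delta$, and a simulation needs order $\delta^{-2}$ steps to equilibrate. So both halves of the method slow down polynomially in heavy traffic.

We show that, in fixed dimension, this slowdown can be made polylogarithmic for a broad class of models. The main hypothesis is that the stationary chain travels a distance of about $\sqrt t$ at most in $t$ steps. Under this and the conditions A1–A3 below, the stationary distribution is extremely close to a piecewise polynomial with few pieces, and least squares finds one (Theorem 1). The switching surfaces may be oblique. The method needs no monotonicity, reversibility or diffusion limit, and it is not told the set onto which the state collapses.

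We verify the hypotheses for two classes of networks with Poisson arrivals and exponential services:

- MaxWeight networks, including continuous-time input-queued switches and multihop networks. The result is uniform over arrival vectors in the interior of the capacity region whose entries are bounded below (Theorem 2).
- Multiclass preemptive priority networks in which every station has load $1-\delta$, with $\delta$ small, under a completely-S condition and two fluid conditions (Theorem 3). These conditions hold for every first-buffer-first-served reentrant line.

Both classes also admit exact steady-state sampling in expected time polynomial in $\log(1/\delta)$ and the input length. If diffusivity is dropped and the other hypotheses are kept, even constant accuracy is PSPACE-hard (Theorem 4).

With one unbounded coordinate, logarithmic dependence on the traffic parameter is familiar; see (Latouche and Ramaswami 1993) and (Etessami, Wojtczak, and Yannakakis 2010). Small-step walks in the quarter plane can be treated analytically (Fayolle, Iasnogorodski, and Malyshev 1999). In higher dimensions, (Dai and Harrison 1992) use polynomial least squares for the Brownian limit. (Zhang and Gurvich 2020) aggregate $N$ states into about $N^{1/2}$, at the price of an asymptotically small relative error, and (Blanchet and Chen 2016) sample generalized Jackson networks exactly by following paths event by event. For the switch, (Maguluri and Srikant 2016) find the heavy-traffic limit of the mean total queue length, and (Hurtado-Lange and Maguluri 2022) show that polynomial drift equations leave other moments undetermined. We know of no published method for either of our two classes that reaches arbitrary accuracy at a cost subpolynomial in $1/\delta$.

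Our proof combines two classical ideas. One is the graded mesh of $hp$ approximation (Gui and Babuška 1986), which has a discrete counterpart in polymer kinetics (Wulkow 1996). The other is the extraction of a Bernoulli part from a lattice distribution (McDonald 1979).

Section 2 develops the algorithm for Markov chains. Sections 3 and 4 apply it to the two classes of jump processes. Section 5 treats expectations and exact simulation, and Section 6 gives the hard example.

## 2 COMPRESSED LINEAR ALGEBRA FOR MARKOV CHAIN STATIONARY DISTRIBUTIONS

Fix integers $d\le K$. Let $X=(X_t:t\ge0)$ be a Markov chain with transition matrix $P$ on $S=\mathbb Z_+^d\times\Phi$, where $\Phi$ is a set of at most $K$ “phases”. For $w=(x,\varphi)$, write $w+v=(x+v,\varphi)$. Distances between states are Euclidean distances between their lattice parts. Jumps have length at most $K$.

We are given at most $K$ *walls* $\{x:a_j\cdot x=\theta_j\}$, including the coordinate hyperplanes, with $a_j\in\mathbb Z^d$, $0<|a_j|\le K$ and $\theta_j\in\mathbb Z$. The chain is *piecewise homogeneous*: the joint law of the increment and next phase from $(x,\varphi)$ depends only on $\varphi$ and on the signs ($-$, $0$ or $+$) of the numbers $a_j\cdot x-\theta_j$. Its probabilities are rationals with at most $\ell$ bits.

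Fix a state $z$ with lattice part $0$, and put $\tau(z)=\inf\{t\ge1:X_t=z\}$. We assume $E_w\tau(z)<\infty$ for all $w$, so that there is a unique stationary distribution $\pi$. In this section, $c$ and $C$ denote positive constants that depend only on $d$ and $K$ and may change between occurrences.

For each ordered list $a_{(1)},\dots,a_{(d)}$ of linearly independent wall normals, Hermite normal form supplies a basis $v_1,\dots,v_d$ of the lattice $\mathbb Z^d$ with

$$a_{(k)}\cdot v_l=0\quad\text{for }k<l.\tag{1}$$

Fix one such basis for each list, and let $V$ be the finite set of all these vectors. If every normal is a coordinate vector, we take $V=\{e_1,\dots,e_d\}$. Put

$$\rho_j(x)=|a_j\cdot x-\theta_j|,\qquad \rho(x;v)=\min\{\rho_j(x):a_j\cdot v\ne0\}.$$

The algorithm has integer parameters $m\le M$ and $L$, where $|\theta_j|\le M$ and

$$\eta=M^{-2d-5},\qquad L\ge\log_2(1/\eta).$$

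We take $M\ge C$, so that $L$ is also large. In our applications, $L=O(\log M)$. The center is $A=\{0,\dots,m\}^d\times\Phi$, and $A^+$ consists of $A$ and the states accessible from it in one step. Call $w$ *$v$-noisy* if

$$\sum_{u\in S}\min\{P^L(w,u),P^L(w,u+v)\}\ge1/L.\tag{2}$$

Our hypotheses are as follows.

**A1 (recurrence).** $E_w\tau(z)\le M$ for $w\in A^+$.

**A2 (tail).** $\pi(A^c)\le\eta$.

**A3 (noise).** For each $v\in V$, the states with $\rho(x;v)\ge L^2$ that are not $v$-noisy have $\pi$-mass at most $\eta$.

**A4 (diffusivity).** $P_\pi(\max_{s\le t}|X_s-X_0|>L\sqrt t)\le\eta$ for $1\le t\le M^2$.

**Remark 1** If $\rho(x;v)\ge L^2$, it suffices to check (2) with $P^n$ in place of $P^L$ for some $n\le L$. Indeed, two copies that differ by $v$ at time $n$ can then be given identical increments and phases until time $L$.

We now describe the algorithm. Set $n_0=0$ and $n_{k+1}=n_k+1+\lfloor n_k/L^3\rfloor$. The integer intervals $[n_k,n_{k+1})$ and their negatives partition $\mathbb Z$. Two points of $\{0,\dots,m\}^d$ belong to the same *cell* if, for every $j$, their values of $a_j\cdot x-\theta_j$ lie in the same interval. Points $x,y$ of one cell have the same signs, and

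$$|a_j\cdot(y-x)|\le\rho_j(x)/L^3\quad\text{for all }j.\tag{3}$$

Let $\mathcal P$ be the space of row vectors that vanish off $A$ and, for each cell and phase, agree with a polynomial of degree at most $dL$. With $e$ the column vector of ones, the algorithm returns a minimizer $\hat\pi\in\mathcal P$ of

$$\Psi(\mu)=\|\mu-\mu P\|_2^2+(\mu e-1)^2.$$

We first observe that $\Psi$ controls the error. For $|f|\le1$, the function $g(w)=E_w\sum_{t<\tau(z)}(f(X_t)-\pi f)$ satisfies $g-Pg=f-\pi f$. By A1, $|g|\le2M$ on $A^+$. If $\mu$ vanishes off $A$, then $\mu f-(\mu e)\pi f=(\mu-\mu P)g$. Taking the supremum over $f$ gives

$$\|\mu-\pi\|_1\le|\mu e-1|+2M\|\mu-\mu P\|_1\le\big(1+2M|A^+|^{1/2}\big)\sqrt{\Psi(\mu)}.\tag{4}$$

The main task is therefore to show that $\mathcal P$ contains a good approximation to $\pi$. We begin with one direction at a time.

**Lemma 1** *Assume A3 and A4. Let $v\in V$, $w=(x,\varphi)\in S$ and $0\le r\le\min\{m,\rho(x;v)\}$. On the integers $0\le s\le r/L^2$, the function $s\mapsto\pi(w+sv)$ is uniformly within $CM^2\eta$ of a polynomial of degree less than $L$.*

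*Proof.* If $r<L^3$, there are at most $L$ points and we interpolate. Otherwise, put

$$b=r/(4K),\qquad n=\lfloor b^2/(16L^3)\rfloor\ge cr^2/L^3.$$

Let $B$ and $B'$ be the sets of states within distance $b$ and $b/2$ of $w$. Let $G$ be the set of $v$-noisy states in $B$.

A path of $L$ steps from $B$ cannot reach or cross a wall with $a_j\cdot v\ne0$. Translation by $v$ preserves the signs at all other walls. Hence, if two states of $B$ differ by a multiple of $v$, their rows of $P^L$ are translates of each other. We may therefore define a substochastic matrix $\Gamma$ on $\mathbb Z^d\times\Phi$ by copying the rows of $P^L$ on $G$, extending them by translation to $G+\mathbb Zv$, and setting all other rows to zero. This matrix commutes with translation by $v$.

Let $\nu=\pi_{B'}\Gamma^n$, where $\pi_{B'}$ is the unnormalized restriction of $\pi$ to $B'$. We claim that

$$|\pi(w+sv)-\nu(w+sv)|\le(n+1)\eta,\qquad 0\le s\le r/L^2.\tag{5}$$

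Both $\pi$ and $\nu$ dominate the measure

$$\nu'=P_\pi\big(X_0\in B',\ X_{jL}\in G\text{ for }0\le j<n,\ X_{nL}\in\cdot\,\big).$$

Let $\mathcal E$ be the event that $\max_{t\le nL}|X_t-X_0|>b/4$, or that $X_{jL}\in B\setminus G$ for some $j<n$. We have $L\sqrt{nL}\le b/4$, $nL\le M^2$, and $\rho(\cdot\,;v)\ge L^2$ on $B$. So A3 and A4 give $P_\pi(\mathcal E)\le(n+1)\eta$.

Off $\mathcal E$, the condition $X_0\in B'$ forces $X_{jL}\in G$ for all $j<n$. Thus $\nu'$ has mass at least $\pi(B')-P_\pi(\mathcal E)$, and $\nu-\nu'$ has mass at most $P_\pi(\mathcal E)$. Also, $|sv|\le b/4$, so off $\mathcal E$ the condition $X_{nL}=w+sv$ forces $X_0\in B'$. Hence $(\pi-\nu')(w+sv)\le P_\pi(\mathcal E)$, and (5) follows.

Next, let $H$ be the matrix that adds $0$ or $v$ with probability $1/2$ each. For $w'\in G+\mathbb Zv$, let $\Gamma_1(w',\cdot)$ be the measure $u\mapsto\min\{\Gamma(w',u),\Gamma(w',u+v)\}$, normalized to have mass one. Let the other rows of $\Gamma_1$ vanish. By (2),

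$$\Gamma=L^{-1}\Gamma_1H+(1-L^{-1})\Gamma_2$$

with $\Gamma_2$ substochastic. Both $\Gamma_1$ and $\Gamma_2$ commute with translation by $v$, and hence with $H$. Expanding $\Gamma^n$ yields

$$\nu=\sum_kP(N=k)\,\nu_kH^k,$$

where $N$ is binomial with parameters $n$ and $1/L$, and each $\nu_k$ is a subprobability measure. The terms with $k<n/(2L)$ have total weight at most $e^{-n/(8L)}\le e^{-cL^2}\le\eta$.

For the remaining terms, $k\ge cr^2/L^4\ge L$. Put $F(s)=(\nu_kH^k)(w+sv)$, and let $\Delta$ denote the forward difference. By unimodality, the first difference of the binomial$(j,1/2)$ mass function has $\ell^1$ norm at most $2/\sqrt j$. Split $H^k$ into $L$ factors, each with exponent at least $k/(2L)$, and apply one difference to each. This gives $|\Delta^LF|\le(8L/k)^{L/2}$. Newton's formula now shows that

$$\Big|F(s)-\sum_{j<L}\binom sj\Delta^jF(0)\Big|\le\binom sL\Big(\frac{8L}k\Big)^{L/2}\le\Big(\frac{8s}{\sqrt{Lk}}\Big)^L\le\Big(\frac C{\sqrt L}\Big)^L\le\eta.$$

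Averaging over $k$ and using (5) completes the proof. ∎

**Lemma 2** *Under A2–A4, some $\mu^*\in\mathcal P$ satisfies $\|\mu^*-\pi\|_1\le CM^{3d/2+2}\eta$.*

*Proof.* Fix a phase, a cell, and a point $x$ of that cell. Scan the walls in increasing order of $\rho_j(x)$, keeping each normal that is independent of those already kept. This gives $a_{(1)},\dots,a_{(d)}$, with corresponding values $r_1\le\dots\le r_d$ of $\rho_j(x)$. Since the coordinate walls are present, $r_d\le m$.

Take $v_1,\dots,v_d$ as in (1). If $a_j\cdot v_l\ne0$, then $a_j$ is outside the span of $a_{(1)},\dots,a_{(l-1)}$. Consequently,

$$a_j\cdot v_l\ne0\quad\text{implies}\quad\rho_j(x)\ge r_l.\tag{6}$$

Write a point of the cell as $y=x+\sum_lk_lv_l$. The equations for the $k_l$ in terms of the numbers $a_{(i)}\cdot(y-x)$ are lower triangular. By (3), the cell is therefore contained in

$$\Pi=\Big\{x+\sum_lk_lv_l:\ k_l\in\mathbb Z,\ |k_l|\le Cr_l/L^3\Big\}.$$

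For $y\in\Pi$, (6) gives $|a_j\cdot(y-x)|\le C\rho_j(x)/L^3\le\rho_j(x)/2$. So $\Pi\subset[0,2m]^d$, and $\rho(y;v_l)\ge r_l/2$ on $\Pi$. Lemma 1, with $r=r_l/2$, thus applies to every line of $\Pi$ in direction $v_l$.

Let $T_l$ be the orthogonal projection in $\ell^2(\Pi)$ onto the functions that are polynomials of degree less than $L$ in $k_l$. Then

$$\|\pi-T_1\cdots T_d\pi\|_2\le\sum_l\|\pi-T_l\pi\|_2\le CM^{d/2+2}\eta.$$

The projections act on separate coordinates, so $T_1\cdots T_d\pi$ is a polynomial of degree at most $dL$. Use it to define $\mu^*$ on this cell and phase. The last display also bounds the error at each point. Summing over $A$ and adding $\pi(A^c)$ proves the lemma. ∎

Since $\sqrt{\Psi(\hat\pi)}\le\sqrt{\Psi(\mu^*)}\le3\|\mu^*-\pi\|_1$, the bound (4) gives

$$\|\hat\pi-\pi\|_1\le CM^{2d+3}\eta\le1/M.$$

We turn to the cost. Each wall contributes $O(L^3\log M)=O(L^4)$ parallel hyperplanes to the mesh. There are therefore $O(L^{4d})$ nonempty cells, and $\mathcal P$ is spanned by $O(L^{5d})$ monomials, each restricted to a cell and phase. The step law is constant on each cell and phase. So every coefficient of the quadratic $\Psi$ is a bounded sum of terms, each of which sums a polynomial over the intersection of two translated cells.

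In fixed dimension, a rational polynomial can be summed over the integer points of a rational polytope in time polynomial in its degree and the input length; see (Barvinok 1994) and (De Loera, Hemmecke, Köppe, and Weismantel 2006). This identifies the nonempty cells among the $O(L^{4K})$ candidates, and it produces the normal equations. These are consistent, and exact Gaussian elimination solves them in polynomial time. We have proved our main result.

**Theorem 1** *There is a constant $C=C(d,K)$ with the following property. If a piecewise homogeneous chain satisfies A1–A4 with $M\ge C$, then $\|\hat\pi-\pi\|_1\le1/M$. The vector $\hat\pi$ is described by at most $CL^{5d}$ coefficients, and it is computed deterministically in at most $(L+\ell)^C$ bit operations.*

**Remark 2** The error certificate (4) needs only A1. One can therefore increase $L$ and stop when the certificate is small. Conditions A2–A4 guarantee that this happens early.

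We close with a regenerative bound that turns estimates for paths started at $z$ into stationary estimates.

**Lemma 3** *Assume A1 and let $z\in D\subset A$. If the chain started at $z$ leaves $D$ by time $4nM$ with probability at most $1/4$, then $\pi(D^c)\le M/n$.*

*Proof.* Let $q$ be the probability that a $z$-cycle leaves $D$. The first $n$ cycles end by time $4nM$ with probability at least $3/4$. Hence $(1-q)^n\ge1/2$, so $q\le1/n$. By A1, the expected time that a cycle spends outside $D$ is at most $qM$. ∎

## 3 COMPRESSED LINEAR ALGEBRA FOR MAXWEIGHT NETWORKS

Consider $d$ queues with exponential service requirements and Poisson arrival rates $\lambda_i\ge\lambda_{\min}>0$. A job completed at queue $i$ joins queue $j$ with probability $p_{ij}$ and otherwise leaves, where $p=(p_{ij})$ has spectral radius less than one. The vector $\sigma$ of service rates is chosen from a finite set that is closed under replacing a coordinate by zero. All data are rational.

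In state $x$, the MaxWeight policy (Tassiulas and Ephremides 1992) maximizes $x\cdot(I-p^{\mathsf T})\sigma$. Some maximizer serves no empty queue, and we take the first such maximizer in a fixed order. Let $\Lambda$ be the convex hull of the vectors $(I-p^{\mathsf T})\sigma$. Suppose that $\Lambda$ contains the ball of radius $\delta\in(0,1)$ about $\lambda$. Constants may now depend on the schedules, on $p$ and on $\lambda_{\min}$, but not on $\lambda$ or $\delta$.

Choose the time unit so that the total jump rate is always at most $1/2$. If $Q$ is the rate matrix, then the chain with $P=I+Q$ has the same stationary distribution. It is piecewise homogeneous, with walls where a queue empties or two schedules tie. We take $z=0$. Define the convex Lipschitz function

$$f(y)=\max_{a\in\Lambda}(a-\lambda)\cdot y\ \ge\ \delta|y|,\qquad y\in\mathbb R^d.$$

The step $\zeta$ from $x$ satisfies $|\zeta|^2\le2$, and $-E\zeta$ is a subgradient of $f$ at $x$. This view of MaxWeight is used in (Sharifnassab, Tsitsiklis, and Golestani 2020). It gives

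$$E|x+\zeta-y|^2-|x-y|^2\le2(f(y)-f(x))+2.\tag{7}$$

**Recurrence.** Put $W=1+|x|^2$. The increment of $W$ has mean at most $2$ and absolute value at most $C\sqrt W$. Its second moment is at least $cW$, because of arrivals to the longest queue. By Taylor's theorem, for each fixed $k$ and all large $|x|$, the drift of $W^{-k}$ is at least $(-2k+ck(k+1))W^{-k-1}$. Choose $k$ so that the coefficient is at least one. Then

$$|x|^2+3(1+4\delta^{-2})^{k+1}(1-W^{-k})$$

has drift at most $-1$ outside a ball of radius $C$. The second term ensures this when $|x|\le2/\delta$, and (7) with $y=0$ ensures it otherwise.

From that ball, the chain empties in a bounded number of steps with probability at least $c$. Indeed, some job is in service whenever $x\neq0$, since $f(x)>0$, and that job can be routed one step closer to the exit. Foster's criterion and repeated trials give

$$E_x\tau(0)\le C(|x|^2+\delta^{-C}).\tag{8}$$

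**Tail.** We next bound $f(X_t)$ with no dependence on $\delta$. The estimate is of the same kind as the last-iterate bounds of (Shamir and Zhang 2013) and (Harvey, Liaw, Plan, and Randhawa 2019). We prove it with the Moreau envelope, a potential also used in (Davis and Drusvyatskiy 2019):

$$f_u(x)=\min_y\Big\{f(y)+\frac{|x-y|^2}{2u}\Big\}.$$

Let $u\ge2$, let $y$ be the minimizer, and put $g=(x-y)/u$. Then $g$ is a subgradient at $y$, so monotonicity of subgradients gives $g\cdot E\zeta\le-|g|^2$. Using the same $y$ at the next step, we obtain

$$f_{u-1}(x+\zeta)-f_u(x)\le\frac u{u-1}\Big(-\frac{|g|^2}2+g\cdot(\zeta-E\zeta)\Big)+\frac1{u-1}.$$

Hoeffding's lemma gives $E\exp(\alpha g\cdot(\zeta-E\zeta))\le\exp(\alpha^2|g|^2)$. Taking $\alpha=u/(4(u-1))\le1/2$ yields

$$E\,e^{f_{u-1}(x+\zeta)/4}\le e^{f_u(x)/4+1/(4(u-1))}.$$

Iterate from $u=t+1$ down to $u=2$. Since $f_{t+1}(0)=0$ and $f\le f_1+C$, we get

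$$P_0(f(X_t)>h)\le Ct^{1/4}e^{-h/4}.\tag{9}$$

Given $\varepsilon\in(0,1)$, set

$$M=\lceil(2/(\varepsilon\delta))^{C_2}\rceil,\qquad h=C_0\log M,\qquad L=\lceil C_1h\rceil,\tag{10}$$

where the large constants $C_0,C_1,C_2$ are chosen in that order. Take $m=\lceil h/\delta\rceil$. Then (8) gives A1, and $D=\{x\in S:f(x)\le h\}$ lies in $A$. By (9), a union bound over time, and Lemma 3 with $n=2M/\eta$, we have $\pi(D^c)\le\eta/2$. This gives A2.

**Diffusivity and noise.** Start at $x\in D$ and fix $t\ge1$. By (7) and concavity of the square root, the process $(|X_s-x|^2+th)^{1/2}$ has drift at most $2\sqrt{h/t}$. Its increments are bounded. Azuma's maximal inequality gives

$$P_x\Big(\max_{s\le t}|X_s-x|>C\sqrt{th}\Big)\le e^{-h}\le\eta/2,$$

which proves A4.

Finally, write $v\in V$ as $v^+-v^-$, the difference of its positive and negative parts. Using arrivals and holding steps, the chain moves from $x$ to each of $x+v^-$ and $x+v^+$ in exactly $\|v\|_1$ steps with probability at least $c$. Remark 1 gives A3, and Theorem 1 applies.

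**Theorem 2** *Fix a MaxWeight network as above and $\lambda_{\min}>0$. Let $\lambda$ have $\ell$-bit entries that are at least $\lambda_{\min}$, and suppose that the ball of radius $\delta$ about $\lambda$ lies in $\Lambda$. Then a piecewise polynomial $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$ can be computed in $C(\ell+\log(2/(\varepsilon\delta)))^C$ bit operations, where $C$ does not depend on $\lambda$, $\delta$ or $\varepsilon$.*

In particular, no resource pooling condition is needed, and different capacity constraints may be approached at different rates.

## 4 COMPRESSED LINEAR ALGEBRA FOR PRIORITY NETWORKS

We now consider an open network with $d$ classes, each reachable from outside. Each class belongs to one single-server station, and each station uses a fixed preemptive priority order. Class $k$ has Poisson arrivals at rate $(1-\delta)\lambda_k\ge0$ and exponential services at rate $\mu_k$. The routing matrix is $p$. All data are rational, and all except $\delta$ are fixed. We again use $P=I+Q$, with total jump rate at most $1/2$, and $z=0$. The only walls are the coordinate hyperplanes.

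Put $\gamma=(I-p^{\mathsf T})^{-1}\lambda$. Let $\omega_k$ be the sum of $\gamma_l/\mu_l$ over class $k$ and the classes that outrank it at its station. We assume that $\omega_k=1$ for the lowest class at each station, so that every station has load $1-\delta$.

Let $Y_{t,k}$ count the steps before $t$ at which class $k$ and all classes that outrank it are empty. Let $B_{kl}=1$ if $l$ is immediately above $k$, and $B_{kl}=0$ otherwise. The vector of cumulative service times is then $(I-B)(te-Y_t)$. Put $R=(I-p^{\mathsf T})\operatorname{diag}(\mu)(I-B)$. Since $\lambda=R\omega$, we have

$$X_t=X_0+N_t+R\big(Y_t-te+(1-\delta)t\omega\big),\tag{11}$$

where $N$ is a martingale with bounded increments.

A *fluid solution* is a continuous pair $(\bar X,\bar Y)$ with $\bar X\ge0$ and $\bar Y_0=0$ that satisfies (11) with $N=0$ and $\delta=0$. We require that $\bar Y_t$ and $(I-B)(te-\bar Y_t)$ be nondecreasing, and that $\bar Y_{t,k}$ increase only when class $k$ and those that outrank it are empty.

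Label the lowest classes by $\mathrm{lo}$ and all others by $\mathrm{hi}$, and partition $R$ accordingly. A matrix is *completely-S* if each of its principal submatrices maps some positive vector to a positive vector. We assume the following.

**F1.** $R_{\mathrm{hi,hi}}$ is invertible, and $\tilde R=R_{\mathrm{lo,lo}}-R_{\mathrm{lo,hi}}R_{\mathrm{hi,hi}}^{-1}R_{\mathrm{hi,lo}}$ is completely-S.

**F2.** For some $t_1>0$, every fluid solution with $|\bar X_0^{\mathrm{hi}}|\le1$ has $\bar X_{t_1}^{\mathrm{hi}}=0$.

**F3.** For some $t_2>0$, every continuous solution of $w(t)=w(0)+\tilde R(y(t)-te)\ge0$ with $|w(0)|\le1$ has $w(t_2)=0$. Here $y(0)=0$, and each $y_k$ is nondecreasing and increases only when $w_k=0$.

Conditions of this kind underlie state space collapse (Bramson 1998) and the interchange of heavy-traffic and steady-state limits (Gurvich 2014). The rescaling arguments below follow that literature.

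We use Theorem 5.1 of (Williams 1998). Suppose that $w=\chi+\tilde Ry\ge0$ on an interval, with continuous paths, and that each $y_k\ge0$ is nondecreasing and increases only when $w_k\le a$. If $\tilde R$ is completely-S, then the oscillations on that interval satisfy

$$\operatorname{Osc}(w)+\operatorname{Osc}(y)\le C(\operatorname{Osc}(\chi)+a).\tag{12}$$

Eliminating $Y^{\mathrm{hi}}$ from (11) gives

$$X_t^{\mathrm{lo}}=X_0^{\mathrm{lo}}+\xi_t+\tilde R(Y_t^{\mathrm{lo}}-\delta te),\qquad|\xi_t|\le C\big(|N_t|+|X_t^{\mathrm{hi}}|+|X_0^{\mathrm{hi}}|\big).\tag{13}$$

After linear interpolation, (12) applies to (13) with $a=1$.

**The high-priority classes.** There is a $\delta_0\in(0,1/2)$ with the following property. Suppose that $\delta\le\delta_0$, $y\ge1/\delta_0$, $|X_0^{\mathrm{hi}}|\le y$, and $|N_s|\le\delta_0y$ for $s\le t=\lceil t_1y\rceil$. Then $|X_t^{\mathrm{hi}}|\le y/2$.

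If not, take counterexamples with $\delta_0\to0$. Shift down any low-priority coordinate that starts above $t+1$, so that it starts at $t+1$. This changes neither $Y$ nor $N$. After space and time are scaled by $y$, the paths are uniformly bounded and uniformly Lipschitz. A subsequence converges to a fluid solution that contradicts F2.

By Azuma's inequality, the condition on $N$ fails with probability at most $Ce^{-cy}$. Now let $1/\delta_0\le u\le y$ and $|X_0^{\mathrm{hi}}|\le y$. Apply the property at levels $y,y/2,\dots$ until level $u$ is reached, and then repeatedly at level $u$. This gives a deterministic $s_0\le Cy$, equal to zero if $y=u$, such that for all $T\ge0$,

$$P\Big(\max_{s_0\le s\le s_0+T}|X_s^{\mathrm{hi}}|>Cu\Big)\le C(1+T)e^{-cu}.\tag{14}$$

**Contraction.** Let $|X_0|\le y$ and $y\ge\beta/\delta$, where $\beta$ is a large constant. Apply (14) with $u=\sqrt y$. At time $s_0$, we have $|X^{\mathrm{lo}}|\le y'=Cy$. Restart (13) at that time and run for $T=\lceil t_2y'/\delta\rceil\le Cy^2$ steps.

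There is a constant $\kappa>0$ such that, if $y\ge1/\kappa$ and $\max|\xi|\le\kappa y$ on this interval, then $|X^{\mathrm{lo}}_{s_0+T}|\le y/16$. Otherwise, take counterexamples with $\kappa\to0$, and scale space by $y'$ and time by $y'/\delta$. By (12) on subintervals, the scaled pairs $(X^{\mathrm{lo}},Y^{\mathrm{lo}})$ have a uniformly convergent subsequence. Its limit contradicts F3.

By (12), (14) and Azuma's inequality, it follows that

$$P\Big(|X_{s_0+T}|>y/8\ \text{ or }\max_{s\le s_0+T}|X_s|>Cy\Big)\le Ce^{-c\delta y}+Cy^2e^{-c\sqrt y}.\tag{15}$$

Moreover, (12)–(14), Doob's inequality and the deterministic bound $|X_s|\le Cy^2$ give $E|X_{s_0+T}|^2\le Cy^2$. For large $\beta$, the Cauchy–Schwarz inequality now yields

$$E|X_{s_0+T}|\le y/4,\qquad s_0+T\le Cy/\delta.\tag{16}$$

**Recurrence.** Iterate (16), each time taking $y$ to be the current norm. This shows that the expected time to reach $\{|x|\le\beta/\delta\}$ is at most $C|X_0|/\delta$.

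For $\beta/\delta_0\le y\le\beta/\delta$, apply (16) to the network with parameter $\delta'=\beta/y$. Started in $\{|x|\le y\}$, that network is in $\{|x|\le y/2\}$ after at most $Cy^2$ steps with probability at least $1/2$. Its transition probabilities are within a factor $1\pm2\delta'$ of ours. The likelihood ratio of the path therefore has second moment at most $(1+4\delta'^2)^{Cy^2}\le C$. By the Cauchy–Schwarz inequality, our network achieves the same halving with probability at least $c$.

After $O(\log(1/\delta))$ halvings, the state is bounded, and the network empties in a bounded number of steps with probability at least $c$. Thus a trial of at most $C\delta^{-2}$ steps reaches $0$ with probability at least $c\delta^C$. A failed trial ends at norm at most $C\delta^{-2}$. Repeating the trial gives

$$E_x\tau(0)\le C(1+|x|)\delta^{-C}.\tag{17}$$

**Tail, diffusivity and noise.** Choose $M,h,L$ as in (10), and put

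$$m=\lceil Ch^2/\delta\rceil,\qquad D=\{x\in S:|x|\le m,\ |x^{\mathrm{hi}}|\le Ch\}.$$

Then (17) gives A1. Use (14) with $u=y=h$, and use (15) repeatedly with $y=h^2/\delta$. The chain started at $0$ leaves $D$ by time $t$ with probability at most $Cte^{-ch}$. Lemma 3 gives $\pi(D^c)\le\eta/(4M^2)$, and hence A2.

Fix $t\le M^2$. With probability at least $1-\eta$, the stationary chain stays in $D$ until time $t$ and $\max_{s\le t}|N_s|\le C\sqrt{th}$. On this event, (12) and (13) give

$$\max_{s\le t}|X_s-X_0|\le C\min\{h+\sqrt{th}+\delta t,\ h^2/\delta\}\le Ch\sqrt t.$$

This is A4.

For A3, start in $D$ and apply (14) with $u$ a large constant and $T=0$. With probability at least $1/2$, the high-priority classes hold boundedly many jobs at time $s_0\le Ch$. A bounded sequence of services then empties these classes. From the resulting state $x'$, one arrival followed by services along a shortest route to class $k$ leads to $x'+e_k$. Each of these services is available, because no other high-priority job is present. Holding steps instead leave the chain at $x'$, and they also equalize the path lengths. Each alternative has probability at least $c$, so Remark 1 gives A3.

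**Theorem 3** *Fix a priority network as above that satisfies F1–F3. There are constants $\delta_0,C>0$ such that, for every $\ell$-bit $\delta\in(0,\delta_0]$, the network is positive recurrent, and a piecewise polynomial $\hat\pi$ with $\|\hat\pi-\pi\|_1\le\varepsilon$ can be computed in $C(\ell+\log(2/(\varepsilon\delta)))^C$ bit operations.*

**Remark 3** Suppose that routing always increases the class number and that lower numbers have priority, as in a first-buffer-first-served reentrant line. Then $R$ and $\tilde R$ are lower triangular with positive diagonals, so F1 holds. Once the contributions of classes $1,\dots,k-1$ to the fluid version of (11) are constant, class $k$ is a one-dimensional reflected line of slope $-\mu_k(1-\omega_k)$. Its own contribution is then constant if it is a lowest class. Otherwise, it empties in bounded time, after which its contribution is constant. Induction gives F2, and the same induction for $\tilde R$ gives F3.

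## 5 STATIONARY EXPECTATIONS AND EXACT SIMULATION

Consider a network covered by Theorem 2 or 3, and let $r$ be a fixed polynomial reward of degree $k$. The quantity $\hat\pi r$ is a sum of polynomials over cells, so it can be computed as in Section 2. Our proofs of A2 remain valid for every larger $M$, with $m=O(\delta^{-1}\log^2M)$. Summing the tail bounds for $M,2M,4M,\dots$ gives $\sum_{x\notin A}\pi(x)|r(x)|\le Cm^k/M$. Hence $|\hat\pi r-\pi r|\le Cm^k/M$, which is at most $\varepsilon$ if $C_2$ is large enough.

To sample exactly, we use inversion with successively finer bounds, as in the series method (Devroye 1986). Order the states by their largest coordinate and then lexicographically. Let $F(i)$ and $\hat F(i)$ be the masses that $\pi$ and $\hat\pi$ give to the first $i$ states. Each initial segment is a union of boundedly many boxes, so $\hat F(i)$ is computable at the cost given in Theorem 1.

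Draw one uniform random variable $U$, revealing its bits as needed. At stage $j\ge1$, compute $\hat\pi$ with $\varepsilon=(\delta/2)^{2d}4^{-j}$. Use bisection to look for an index $i\le|A|$ with

$$\hat F(i-1)+\varepsilon<U<\hat F(i)-\varepsilon.$$

If the search succeeds, return state $i$. Otherwise, go to the next stage. Any returned state satisfies $F(i-1)<U<F(i)$.

The search succeeds unless $U>\pi(A)$ or $U$ is within $2\varepsilon$ of one of $F(0),\dots,F(|A|)$. This has probability at most $C|A|\varepsilon\le C2^{-j}$. The cost of stage $j$ is polynomial in $j+\ell+\log(2/\delta)$, and summing over stages gives the following result.

**Corollary 1** *Under the hypotheses of Theorem 2 or 3, the stationary expectation of any fixed rational polynomial can be computed to within $\varepsilon$ in $C(\ell+\log(2/(\varepsilon\delta)))^C$ bit operations. A state with law exactly $\pi$ can be generated in expected time $C(\ell+\log(2/\delta))^C$.*

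## 6 A HARD EXAMPLE

We finally show that A4 cannot be dropped. (Gamarnik 2007) encodes counter machines in constrained random walks. We use an encoding that tolerates the noise required by A3.

Fix a counter machine that starts with an integer $u$ in its first counter and decides a PSPACE-complete language within $T=2^{\operatorname{poly}(\log u)}\ge u$ instructions. Such a machine exists by the standard simulation of tapes by counters (Fischer, Meyer, and Rosenberg 1968). For a large even constant $\beta$, put $J=\beta T^3$ and $m=\beta TJ$. The chain has one coordinate for each counter and one “clock” coordinate. A counter value $k$ is represented by a coordinate near $kJ$.

At each step, with equal probabilities, the chain holds, makes a uniformly chosen noise move $\pm e_i$, or makes a control move. Decreases below $0$ and increases above $m$ are suppressed coordinatewise. A cycle starts at the origin, and the phase directs the control moves through three stages.

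1. Raise the first coordinate until it is at least $uJ$.
2. Execute the instructions. A zero test asks whether $x_i<J/2$. An increment or decrement moves by $e_{\mathrm{clock}}\pm e_i$ until the clock is at least $J$, and then lowers the clock to zero.
3. After halting, lower all positive coordinates together. At the origin, copy the answer into a label stored in the phase, and start a new cycle.

In stages 1 and 2, each step is replaced with probability $1/m$ by an abort, which enters stage 3 with the answer “no”. The chain is piecewise homogeneous, with $d$ and $K$ independent of $u$.

Consider the first $t_0=30TJ$ steps of a cycle. With probability at least $2/3$, they contain no abort, they contain at least $8TJ$ control moves, and the partial sums of the noise have norm at most $b=10\sqrt{t_0}$. One-dimensional reflection is Lipschitz in the input path and nonexpansive in the starting point. So on this event, loading uses $uJ+O(b)$ control moves, and each sweep of the clock uses $J+O(b)$. Each of these operations adds $O(b)$ to the representation errors. The total error is $O(Tb)=O(J/\sqrt\beta)<J/4$. Every zero test is therefore correct, and the machine halts with the correct answer by time $t_0$.

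The label carried during a cycle is the previous cycle's answer, which is independent of the current cycle's length. Hence the label is correct with stationary probability at least $2/3$.

Stages 1 and 2 last at most $m$ steps on average. In stage 3, $|x|^2$ has drift at most $C-c|x|$, and the origin is reached from any fixed ball in boundedly many steps with probability at least $c$. So stage 3 lasts $O(m^2)$ steps on average. Each cycle answers “no” with probability at least $1/m$. Thus A1 holds with $M=Cm^3$, where $z$ is the start of a cycle with label “no”. Also $\pi(A^c)=0$, and the holding and noise moves give A3 by Remark 1. Since $\log M$ is polynomial in $\log u$, we have proved the following.

**Theorem 4** *For some fixed $d$ and $K$, the following promise problem is PSPACE-hard. The input consists of $m$ and $M$ in binary, a piecewise homogeneous chain satisfying A1–A3 with $L=\lceil\log_2(1/\eta)\rceil$, and a set of phases. The task is to decide whether that set has stationary probability at least $2/3$ or at most $1/3$.*

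## 7 CONCLUSION

For piecewise homogeneous chains in fixed dimension that satisfy A1–A4, the linear algebra on the center has cost polynomial in the parameter $L$, even when the center has exponentially many states. For the MaxWeight and priority networks treated here, $L$ is logarithmic in both the distance to instability and the accuracy. Theorem 4 shows that some restriction on ballistic motion is necessary unless P equals PSPACE.

These are complexity bounds. The exponents grow with the dimension, we have not optimized them, and we have not implemented the algorithm. Natural next steps are an adaptive mesh driven by the certificate (4), and the use of simulation for lightly loaded coordinates, so that the exponent depends only on the number of bottlenecks.
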